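\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\GL}{\mathsf{GL}}
\newcommand{\CSGL}{\mathsf{CSGL}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\prove}{\mathtt{prove}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\ant}{\mathsf{ant}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\tel}{\mathcal{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\V}{\mathbf{V}}
\renewcommand{\phi}{\varphi}

\title{Simplifying Linearized Proof-Search for G\"odel-L\"ob Logic:\\ Failed Calls as Worlds}
\author{Claude}
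\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyon and Taher recently gave a proof-search algorithm in the tree-hypersequent system $\CSGL$ that decides the validity of $\GL$ formulae in $\PSPACE$. A successful run yields a proof made of line sequents, and a failed run yields a finite counter-model. We give a short, self-contained proof of this result for the same algorithm. The main point is that a failed run already contains a counter-model: the worlds are \emph{all} recursive calls that are saturated and return $\false$, and each world sees its descendants. Nothing is pruned or glued, and no two branches are compared. Consequently, the counter-model, which may be exponentially large, can be printed on a write-only tape during the search itself. For a formula $\phi$ with $N$ subformulae this takes $\mathcal{O}(N^2\log|\phi|)$ bits of working space, provided that rules are selected within this bound, for instance by scanning the current sequent.
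\end{abstract}

\section{Introduction}

G\"odel-L\"ob logic ($\GL$) is the modal logic of formal provability. By Solovay's theorem~\cite{Sol76}, its theorems are the modal schemata that Peano Arithmetic proves when $\Box$ is read as its provability predicate. It is also the logic of transitive and conversely well-founded models~\cite{Seg71}, and its validity problem is $\PSPACE$-complete (see~\cite{ChaZak97}).

Proof-search for $\GL$ goes back to the Gentzen calculus of Sambin and Valentini~\cite{SamVal80,SamVal82}. Later systems use richer sequents, among them Poggiolesi's tree-hypersequent system $\CSGL$~\cite{Pog09} and Negri's labeled calculus~\cite{Neg14}. In these systems a single sequent can become exponentially large during search. Poggiolesi asked for a decision procedure based on $\CSGL$, and Maggesi and Perini Brogi~\cite{MagPer23} asked for labeled proof-search in polynomial space.

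Lyon and Taher~\cite{LyoTah26} addressed both questions with an algorithm, $\prove$, that holds only one branch of a tree sequent at a time. Their main result~\cite[Theorems 4.7, 4.9, and 4.10]{LyoTah26} says that on input $\vdash x:\phi$ the algorithm halts in polynomial space, that success yields a line-like, end-active proof of $\phi$, and that failure yields a finite counter-model extracted from the computation tree.

The difficult part is failure. Their argument prunes the computation tree, composes the remaining leaves into one tree sequent, and uses its \emph{labels} as worlds. Since a label is shared by many branches, one must then reconcile the branches. Atoms require an argument about closest common ancestors, and boxed formulae must be traced down one branch and up another. This relies on end-activeness and on labels being fresh across branches.

We use \emph{calls} as worlds instead. Each world is then described by a single sequent, so there is nothing to reconcile. Our contributions are the following:
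\begin{itemize}
\item First, we show that the failed saturated calls, ordered by descent, form a counter-model (Theorem~\ref{thm:false}). The frame conditions hold because the run is a finite tree. Boxes in an antecedent are true because sequents only grow, and boxes in a consequent are false because a failed disjunction has only failed disjuncts. Neither reason depends on the outcome of any intermediate call, which is why pruning is unnecessary.

\item Second, we obtain a complete proof of the result of~\cite{LyoTah26} that uses no prior fact about $\CSGL$. Correctness and termination hold for every order of the non-redundant rule applications allowed by the algorithm.

\item Last, we lower the space bound from $\mathcal{O}(N^4)$ to $\mathcal{O}(N^2)$ stored labeled formulae and counters, where $N$ is the number of subformulae and rule selection is assumed to fit in this space (Theorem~\ref{thm:space}). Within the same bound, the search can print its counter-model on a write-only tape (Corollary~\ref{cor:print}). In~\cite{LyoTah26}, counter-model output is given up in order to save space.
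\end{itemize}

Several ingredients are not ours. The algorithm and the extraction of proofs are from~\cite{LyoTah26}. Termination by diagonal formulae is due to Sambin and Valentini and is used in~\cite{Neg14,LyoTah26}. Undoing changes in place of copying sequents is routine in backtracking; for finer space analyses of other modal logics, see~\cite{Hud96}.

Using sequents as worlds is also an old idea. Avron~\cite{Avr84} builds a model of $\GL$ from unprovable saturated sequents. His model does not come from a run, and its relation is defined, and its frame conditions checked, by comparing boxed formulae. Sambin and Valentini~\cite{SamVal82} do work from a run, and recursively join counter-models of premises below a new root. To use their argument here, one would need both the preservation of truth under such joins and a simulation of their calculus by $\prove$. Gor\'e and Lellmann~\cite{GorLel19} prune and glue for linear nested sequents in tense logic. Closest to our construction are Fiorentini and Ferrari~\cite{FioFer18}, who order certain sequents of an intuitionistic refutation by their position in it, and Becker and Sierra Miranda~\cite{BecSie26}, who obtain a finite tree from a refuter's winning strategy in a proof-search game for $\GL$. Both start from a refutation, that is, from an object in which the relevant failures have already been selected. What we add is that for $\prove$ no selection is needed: the unpruned run serves, including the failed calls made inside successful ones.

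\paragraph{Outline of Paper.} Section~\ref{sec:logic} fixes the semantics of $\GL$, and Section~\ref{sec:calculus} presents $\CSGL$ and its soundness. Section~\ref{sec:search} states the algorithm and treats success, failure, and complexity in turn. Section~\ref{sec:conc} concludes.

\section{G\"odel-L\"ob Provability Logic}\label{sec:logic}

Formulae are given by $\phi ::= p \mid \bot \mid \phi\to\phi \mid \Box\phi$, where $p$ is an atom. We abbreviate $\neg\phi := \phi\to\bot$ and $\top := \bot\to\bot$, and write $|\phi|$ for the length of $\phi$ as a string.

\begin{definition}[Model, Validity]
A \emph{model} $\M=(\W,\R,\V)$ consists of a non-empty set $\W$ of worlds, a transitive relation $\R$ on $\W$ with no infinite ascending chain, and a set $\V(p)\subseteq\W$ for each atom $p$. We put $\M,w\models p$ iff $w\in\V(p)$, interpret $\bot$ and $\to$ classically, and put $\M,w\models\Box\phi$ iff $\M,u\models\phi$ whenever $(w,u)\in\R$. We write $\M\models\phi$ if $\phi$ holds at every world of $\M$, and call $\phi$ \emph{valid} if this is so for every model. The logic $\GL$ is the set of valid formulae.
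\end{definition}

\section{Tree Sequents}\label{sec:calculus}

We use the presentation of $\CSGL$ from~\cite{LyoTah26}, which is in labeled notation (cf.~\cite{GorRam12}). A \emph{tree sequent} $\tel,\Gamma\vdash\Delta$ consists of finite sets $\Gamma$ and $\Delta$ of \emph{labeled formulae} $x:\phi$, together with a set $\tel$ of \emph{relational atoms} $xRy$ that arranges the labels of the sequent into a finite directed tree. The rules are shown in Figure~\ref{fig:calculus}. Commas denote unions of sets, so a principal formula may also belong to the context and thus remain in the premises. The conclusions of $\mathsf{id}_1$, $\mathsf{id}_2$, and $\bot\mathsf{L}$ are called \emph{initial}. A \emph{proof} is a finite tree of rule instances with initial leaves.

\begin{figure}[t]
\[
\frac{}{\tel,\Gamma,x:p\vdash x:p,\Delta}\,\mathsf{id}_1
\qquad
\frac{}{\tel,\Gamma,x:\Box\psi\vdash x:\Box\psi,\Delta}\,\mathsf{id}_2
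\qquad
\frac{}{\tel,\Gamma,x:\bot\vdash\Delta}\,\bot\mathsf{L}
\]
\[
\frac{\tel,\Gamma,x:\chi\vdash\Delta\qquad \tel,\Gamma\vdash x:\psi,\Delta}{\tel,\Gamma,x:\psi\to\chi\vdash\Delta}\,{\to}\mathsf{L}
\qquad
\frac{\tel,\Gamma,x:\psi\vdash x:\chi,\Delta}{\tel,\Gamma\vdash x:\psi\to\chi,\Delta}\,{\to}\mathsf{R}
\]
\[
\frac{\tel,xRy,\Gamma,x:\Box\psi,y:\Box\psi\vdash\Delta}{\tel,xRy,\Gamma,x:\Box\psi\vdash\Delta}\,\mathsf{4L}
\qquad
\frac{\tel,xRy,\Gamma,x:\Box\psi,y:\psi\vdash\Delta}{\tel,xRy,\Gamma,x:\Box\psi\vdash\Delta}\,\Box\mathsf{L}
\]
\[
\frac{\tel,xRy,\Gamma,y:\Box\psi\vdash y:\psi,\Delta}{\tel,\Gamma\vdash x:\Box\psi,\Delta}\,\Box\mathsf{R}
\]
\caption{The calculus $\CSGL$. In $\Box\mathsf{R}$, the label $y$ does not occur in the conclusion, and $y:\Box\psi$ is called the \emph{diagonal formula}.}\label{fig:calculus}
\end{figure}

A \emph{line sequent} of \emph{length} $k\geq 0$ has the form $T = x_0Rx_1,\ldots,x_{k-1}Rx_k,\Gamma\vdash\Delta$. We call $x_k$ its \emph{end}, and put
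\[
\ant(T):=\{\psi\mid x_k:\psi\in\Gamma\},\qquad \con(T):=\{\psi\mid x_k:\psi\in\Delta\}.
\]
A proof is \emph{line-like} if it contains only line sequents. Such a proof is \emph{end-active} if each rule, read bottom-up, introduces its auxiliary formulae at the end of the premise, and each initial rule has its principal formulae at the end.

We include the usual soundness argument.

\begin{lemma}\label{lem:sound}
If $\vdash x:\phi$ has a proof in $\CSGL$, then $\phi$ is valid.
\end{lemma}

\begin{proof}
Say that a map $\mu$ from labels to worlds of a model \emph{refutes} $\tel,\Gamma\vdash\Delta$ if it sends $\tel$ into $\R$, makes all of $\Gamma$ true, and makes all of $\Delta$ false. Initial sequents cannot be refuted, so it suffices to show that a rule with a refutable conclusion has a refutable premise. For ${\to}\mathsf{L}$, ${\to}\mathsf{R}$, and $\Box\mathsf{L}$ the same $\mu$ works by the semantic clauses, and for $\mathsf{4L}$ it works by transitivity. For $\Box\mathsf{R}$, choose $u$ to be $\R$-maximal among the successors of $\mu(x)$ that falsify $\psi$. By transitivity and maximality, $\Box\psi$ holds at $u$. Setting $\mu(y):=u$ refutes the premise.
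\end{proof}

\section{Complexity-Optimal Proof-Search}\label{sec:search}

For a sequent $T=\tel,\Gamma\vdash\Delta$, we write $T+(\Sigma\vdash\Pi)$ for $\tel,\Gamma,\Sigma\vdash\Delta,\Pi$, where $\Sigma$ may include a relational atom.

\begin{definition}[Local Step, Saturated]
The \emph{local steps} on a line sequent $T=\tel,\Gamma\vdash\Delta$ are the following:
\begin{description}
\item[$({\to}\mathsf{L})$] for $x:\psi\to\chi\in\Gamma$, the step with premises $T+(x:\chi\vdash)$ and $T+(\vdash x:\psi)$;
\item[$({\to}\mathsf{R})$] for $x:\psi\to\chi\in\Delta$, the step with premise $T+(x:\psi\vdash x:\chi)$;
\item[$(\Box\mathsf{4L})$] for $x:\Box\psi\in\Gamma$ and $xRy\in\tel$, the step with premise $T+(y:\Box\psi,\,y:\psi\vdash)$.
\end{description}
A step is \emph{redundant} if one of its premises is $T$ itself. The sequent $T$ is \emph{saturated} if it is not initial and all local steps on it are redundant.
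\end{definition}

If $T$ has length $k$ and $\Box\psi\in\con(T)$, we put
\[
T_\psi := T+(x_kRx_{k+1},\ x_{k+1}:\Box\psi\vdash x_{k+1}:\psi).
\]

\medskip\noindent\textbf{Algorithm} $\prove(T)$, for a line sequent $T$:
\begin{enumerate}
\item If $T$ is initial, return $\true$.
\item Otherwise, if $T$ is not saturated, choose a non-redundant local step on $T$ and return the conjunction of $\prove(T')$ over its premises $T'$.
\item Otherwise, return the disjunction of $\prove(T_\psi)$ over all $\Box\psi\in\con(T)$.
\end{enumerate}
Recursive calls are made one at a time, and only until the value is known. The empty disjunction is $\false$.

Algorithm~1 of~\cite{LyoTah26} is, up to the names of fresh labels, the case in which line~2 prefers $({\to}\mathsf{L})$ to $({\to}\mathsf{R})$ to $(\Box\mathsf{4L})$. Its test for stable sequents is the empty disjunction in line~3. As in~\cite{LyoTah26}, the input is a sequent $\vdash x_0:\phi$, which we now fix. The choice of step and the order of the calls may be arbitrary, except in the space bound.

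\begin{definition}[Computation Tree]
The nodes of the \emph{computation tree} are the calls made during the run of $\prove(\vdash x_0:\phi)$, and the children of a node are the calls that it makes. We denote a node by its argument, but distinct calls always count as distinct nodes. A node \emph{succeeds} if it returns $\true$ and \emph{fails} if it returns $\false$.
\end{definition}

The following growth property can be read off the algorithm.
\begin{description}
\item[(G)] Every node is a line sequent over the subformulae of $\phi$. A child contains its parent and has at least one more labeled formula on some side. It is longer by one if the parent is saturated, and has the same length otherwise.
\end{description}
We need one further fact, which serves for both the counter-model and termination.

\begin{lemma}\label{lem:carry}
Let $T$ be a saturated line sequent of length $k$ with $x_i:\Box\psi$ in its antecedent. Then $\Box\psi\in\ant(T)$, and if $i<k$, then also $\psi\in\ant(T)$.
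\end{lemma}

\begin{proof}
All $(\Box\mathsf{4L})$ steps are redundant. Hence, if $j<k$ and $x_j:\Box\psi$ is in the antecedent, then so are $x_{j+1}:\Box\psi$ and $x_{j+1}:\psi$. Apply this for $j=i,\ldots,k-1$.
\end{proof}

We begin with successful runs.

\begin{theorem}\label{thm:true}
If $\prove(\vdash x_0:\phi)=\true$, then $\vdash x_0:\phi$ has a line-like, end-active proof in $\CSGL$, and $\phi$ is valid.
\end{theorem}

\begin{proof}
We claim that deleting the end label, with its formulae, from a node of positive length leaves a saturated sequent. This holds for the calls made in line~3. If it holds for $T$, then $T$ can be initial only at its end, and a non-redundant local step on $T$ adds formulae only at its end. Thus the claim passes to the calls made in line~2. For nodes of length $0$, these two consequences are trivial.

Now every successful node $T$ has a line-like, end-active proof, by induction on the height of its subtree. In line~1, apply an initial rule. In line~2, all premises succeed, and the step is an instance of ${\to}\mathsf{L}$, of ${\to}\mathsf{R}$, or of $\mathsf{4L}$ followed by $\Box\mathsf{L}$. In line~3, some $T_\psi$ succeeds, and $T$ follows from it by $\Box\mathsf{R}$. Validity follows from Lemma~\ref{lem:sound}.
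\end{proof}

For a failed run, we define $\M=(\W,\R,\V)$ directly on the computation tree:
\begin{align*}
\W &:= \{T\mid T \text{ is a saturated node that fails}\},\\
\R &:= \{(T,U)\in\W\times\W\mid U\text{ is a proper descendant of }T\},\\
\V(p) &:= \{T\in\W\mid p\in\ant(T)\}.
\end{align*}
Let us see what this gives in a case where some failures occur inside a successful call.

\begin{example}
Let $\theta:=(q\to\neg\Box\top)\to\Box p$ and $\phi:=\Box\theta$. Use the priorities of~\cite{LyoTah26}, take the premises of $({\to}\mathsf{L})$ in the order listed, and try $\Box p$ before $\Box\top$. The run has five saturated nodes:
\[
\begin{array}{c|c|l|l|c}
T & \text{last saturated proper ancestor} & \ant(T) & \con(T) & \text{value}\\\hline
O & \text{none} & \emptyset & \Box\theta & \false\\
S & O & \Box\theta,\ q\to\neg\Box\top,\ \neg\Box\top & \theta,\ \Box p,\ \Box\top & \true\\
A & S & \Box p,\ \Box\theta,\ \theta & p & \false\\
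B & O & \Box\theta,\ q\to\neg\Box\top & \theta,\ \Box p,\ q & \false\\
C & B & \Box p,\ \Box\theta,\ \theta & p & \false
\end{array}
\]
Thus $\W=\{O,A,B,C\}$, $\R=\{(O,A),(O,B),(O,C),(B,C)\}$, and all atoms are false everywhere. The formula $\theta$ is false at $B$, so $\phi$ is false at $O$.

The node $A$ descends from the successful node $S$. Its antecedent contains the unsatisfiable $x_1:\neg\Box\top$, so a construction with labels as worlds has to prune $A$ away. Here it does no harm, since only the end of $A$ is interpreted.
\end{example}

\begin{theorem}\label{thm:false}
If $\prove(\vdash x_0:\phi)=\false$, then $\M$ is a finite model and $\M\not\models\phi$.
\end{theorem}

\begin{proof}
The run has ended, so the computation tree is finite. Hence $\W$ is finite, and $\R$ is transitive and has no infinite ascending chain.

A failed node that is not saturated is handled by line~2, so it has a failed child of the same length. Starting from any failed node $T$ and passing to such children, we reach a world $T^*\in\W$, possibly $T$ itself. It has the same end as $T$, so $\con(T)\subseteq\con(T^*)$ by~(G). Applied to the root, this gives a world with $\phi$ in its set $\con$. It therefore suffices to prove, by induction on $\psi$, that for all $T\in\W$:
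\[
\psi\in\ant(T)\ \text{ implies }\ \M,T\models\psi,
\qquad\qquad
\psi\in\con(T)\ \text{ implies }\ \M,T\not\models\psi.
\]
\begin{description}
\item[$\psi=p$ or $\psi=\bot$.] As $T$ is not initial, $\bot\notin\ant(T)$ and no atom is in both $\ant(T)$ and $\con(T)$. The claim follows from the definition of $\V$.

\item[$\psi=\chi\to\theta$.] The local steps on $T$ are redundant. So if $\psi\in\ant(T)$, then $\theta\in\ant(T)$ or $\chi\in\con(T)$, and if $\psi\in\con(T)$, then $\chi\in\ant(T)$ and $\theta\in\con(T)$. Apply the induction hypothesis.

\item[$\psi=\Box\chi\in\ant(T)$.] Let $(T,U)\in\R$. Since $T$ is saturated, $U$ contains $T$ and is longer than $T$, by~(G). Lemma~\ref{lem:carry} gives $\chi\in\ant(U)$, so $\M,U\models\chi$ by the induction hypothesis.

\item[$\psi=\Box\chi\in\con(T)$.] Since $T$ fails in line~3, $T_\chi$ is a failed child of $T$. For $U:=(T_\chi)^*$ we have $(T,U)\in\R$ and $\chi\in\con(U)$, so $\M,U\not\models\chi$ by the induction hypothesis.\qedhere
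\end{description}
\end{proof}

It remains to bound the run. Let $N$ be the number of subformulae of $\phi$.

\begin{theorem}\label{thm:space}
Every run of $\prove(\vdash x_0:\phi)$ terminates. It can be carried out in $\mathcal{O}(N^2\log|\phi|)$ bits of working space, provided that the choice of step and the order of calls are computed from the current sequent within this bound. This is the case if candidates are taken in the order of a scan of the sequent, with any fixed priority among the three kinds of local step.
\end{theorem}

\begin{proof}
Take a node of length $k$, and let $x_j:\Box\psi_j$, for $1\leq j\leq k$, be the diagonal formulae introduced on the path to it. Let $S$ be the saturated node whose child introduces $x_j$. Then $\Box\psi_j\in\con(S)$, whereas $\Box\psi_i\in\ant(S)$ for all $i<j$ by~(G) and Lemma~\ref{lem:carry}. Since $S$ is not initial, $\psi_i\neq\psi_j$. Thus $k\leq N$, and each node has at most $m:=2N(N+1)$ labeled formulae on its two sides together. By~(G), each branch has at most $m$ nodes. The tree is finitely branching, so the run terminates.

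For the space bound, keep a single sequent, as a stack of at most $m$ entries. An entry consists of a side, the index of a label, and a pointer to a subformula of the input. A call is entered by pushing its new formulae. Each of the at most $m$ pending calls records its stack height, its length, its chosen step, and the number of the premise being tried. By~(G), cutting the stack back to the recorded height restores its argument. Each entry and each record takes $\mathcal{O}(\log|\phi|)$ bits. The tests in lines 1--3 are scans that use a constant number of pointers and counters, since subformulae can be located and compared in logarithmic space.
\end{proof}

By Theorems~\ref{thm:true}, \ref{thm:false}, and~\ref{thm:space}, the algorithm decides $\GL$ in $\PSPACE$, every valid formula has a line-like, end-active proof, and every invalid formula has a finite counter-model extracted from its run. This is the result of~\cite{LyoTah26}. Since membership in $\W$ is settled at the moment a call returns, we get a little more.

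\begin{corollary}\label{cor:print}
Under the proviso and within the working space of Theorem~\ref{thm:space}, a single run of $\prove(\vdash x_0:\phi)$ can print on a write-only tape a list that describes a counter-model for $\phi$ whenever the run returns $\false$.
\end{corollary}

\begin{proof}
The \emph{address} of a node is the sequence of premise numbers on the path to it, which the pending calls already store. Whenever a saturated call $T$ returns $\false$, print its address and the atoms in $\ant(T)$. This lists $\W$ and $\V$, and $\R$ is the proper prefix relation on the printed addresses.
\end{proof}

\paragraph{A Note on Linear Nested Sequents.} Listing the components of a line sequent from $x_0$ to its end turns it into a linear nested sequent~\cite{Lel15,LelPim15}. The proofs built in Theorem~\ref{thm:true} retain their principal formulae and involve only the last two components. Under this change of notation they are proofs in the linear nested calculus displayed in~\cite{LyoTah26}, a variant of Lyon's earlier system~\cite{Lyo25}. The completeness of that calculus therefore follows as well.

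\section{Concluding Remarks}\label{sec:conc}

We have reproved the correctness and the polynomial space bound of linearized proof-search in $\CSGL$. Taking failed saturated calls as worlds removes the pruning, the composition of sequents, and the reasoning across branches. What remains is the growth of sequents along the recursion, the propagation of boxes along a line, and one induction on formulae.

The construction suits $\GL$ because descent in a finite tree is already transitive and conversely well-founded. For logics such as $\mathsf{K4}$ and $\mathsf{S4}$, loop-checks would add edges that point back towards the root. It would be interesting to know whether an unpruned run still gives a counter-model there.

\begin{thebibliography}{99}

\bibitem{Avr84} A.~Avron (1984): \emph{On Modal Systems Having Arithmetical Interpretations}. Journal of Symbolic Logic 49(3), pp.~935--942.

\bibitem{BecSie26} J.~Becker \& B.~Sierra Miranda (2026): \emph{Solovay's Construction via Proof Search}. arXiv:2611.17165.

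\bibitem{ChaZak97} A.~Chagrov \& M.~Zakharyaschev (1997): \emph{Modal Logic}. Oxford University Press.

\bibitem{FioFer18} C.~Fiorentini \& M.~Ferrari (2018): \emph{Duality between Unprovability and Provability in Forward Proof-Search for Intuitionistic Propositional Logic}. arXiv:1804.06689.

\bibitem{GorLel19} R.~Gor\'e \& B.~Lellmann (2019): \emph{Syntactic Cut-Elimination and Backward Proof-Search for Tense Logic via Linear Nested Sequents (Extended Version)}. arXiv:1907.01270.

\bibitem{GorRam12} R.~Gor\'e \& R.~Ramanayake (2012): \emph{Labelled Tree Sequents, Tree Hypersequents and Nested (Deep) Sequents}. In: Advances in Modal Logic 9, College Publications, pp.~279--299.

\bibitem{Hud96} J.~Hudelmaier (1996): \emph{Improved Decision Procedures for the Modal Logics K, T and S4}. In: Computer Science Logic (CSL '95), LNCS 1092, Springer.

\bibitem{Lel15} B.~Lellmann (2015): \emph{Linear Nested Sequents, 2-Sequents and Hypersequents}. In: TABLEAUX 2015, LNCS 9323, Springer, pp.~135--150.

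\bibitem{LelPim15} B.~Lellmann \& E.~Pimentel (2015): \emph{Proof Search in Nested Sequent Calculi}. In: LPAR 2015, Springer, pp.~558--574.

\bibitem{Lyo25} T.~S.~Lyon (2025): \emph{Unifying Sequent Systems for G\"odel-L\"ob Provability Logic via Syntactic Transformations}. In: CSL 2025, LIPIcs 326, pp.~42:1--42:23.

\bibitem{LyoTah26} T.~S.~Lyon \& O.~Y.~A.~A.~Taher (2026): \emph{Optimizing Proof-Search via Linearization for G\"odel-L\"ob Logic with Tree-Hypersequents}. arXiv:2606.03484.

\bibitem{MagPer23} M.~Maggesi \& C.~Perini Brogi (2023): \emph{Mechanising G\"odel--L\"ob Provability Logic in HOL Light}. Journal of Automated Reasoning 67(3), article~29.

\bibitem{Neg14} S.~Negri (2014): \emph{Proofs and Countermodels in Non-Classical Logics}. Logica Universalis 8(1), pp.~25--60.

\bibitem{Pog09} F.~Poggiolesi (2009): \emph{A Purely Syntactic and Cut-Free Sequent Calculus for the Modal Logic of Provability}. Review of Symbolic Logic 2(4), pp.~593--611.

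\bibitem{SamVal80} G.~Sambin \& S.~Valentini (1980): \emph{A Modal Sequent Calculus for a Fragment of Arithmetic}. Studia Logica 39(2/3), pp.~245--256.

\bibitem{SamVal82} G.~Sambin \& S.~Valentini (1982): \emph{The Modal Logic of Provability. The Sequential Approach}. Journal of Philosophical Logic 11(3), pp.~311--342.

\bibitem{Seg71} K.~Segerberg (1971): \emph{An Essay in Classical Modal Logic}. Uppsala Universitet.

\bibitem{Sol76} R.~M.~Solovay (1976): \emph{Provability Interpretations of Modal Logic}. Israel Journal of Mathematics 25(3), pp.~287--304.

\end{thebibliography}

\end{document}
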